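# On the Trade-off Between Computation and Broadcast Bits in Parallel Stochastic Optimization Under the P-L Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel SGD, a server collects stochastic gradients from $N$ workers and broadcasts a new model. Yu and Jin showed that under the Polyak-Łojasiewicz (P-L) condition, $O(\log T)$ such rounds give the $O(1/(NT))$ rate, where $T$ is the number of gradient calls per worker. We ask how many bits the server must send when uploads are free.

We consider $m$-dimensional P-L objectives with a large condition number $\kappa$, a Hessian that is Lipschitz on a ball around the initial point, and noise with a bounded fourth moment. When $\mathrm{poly}(\kappa)N\le T\le e^{c\kappa/\log\kappa}$ and $m\ge \mathrm{poly}(\kappa)NT^2$, the answer is $m/T$ bits, up to factors polynomial in $\kappa$. With shared randomness, one broadcast of $\kappa^{11}m/T$ bits gives linear speedup. With $m/(2\kappa^{10}T)$ bits, spread over any number of rounds, no protocol improves the worst-case error of a single worker by more than a constant factor.

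We also treat arbitrary fixed patterns of unlimited worker-to-worker messages, without broadcasts. If in addition $T\ge\mathrm{poly}(\kappa)N^2$, $m\ge\mathrm{poly}(\kappa)(NT)^2$, and messages start after a short warm-up, the minimax error is $\Theta(\kappa/W)$, where $W$ is the largest number of gradient calls that one call can influence.

## 1 Introduction

Consider $N$ workers that jointly solve
$$\min_{x\in\mathbb R^m} f(x)\tag{1}$$
from the initial point $0$. Each makes $T$ calls to the same **stochastic first-order oracle (SFO)**. We normalize the problem constants so that only the condition number $\kappa$ remains, and write $\Delta(x)=f(x)-f^*$.

**Assumption 1.**

1. **Smoothness:** $\nabla f$ is $1$-Lipschitz on $\mathbb R^m$, and $\nabla^2f$ exists and is $1$-Lipschitz on the ball $\|x\|\le\kappa^2$.
2. **P-L condition:** $\frac12\|\nabla f(x)\|^2\ge\Delta(x)/\kappa$ for all $x$, and $\Delta(0)\le\kappa$.
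3. **Unbiased gradients with bounded fourth moments:** a call at $x$ uses fresh randomness and returns a vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^4\le1$.

Throughout, $T\ge3$, $\kappa$ exceeds a sufficiently large absolute constant, and $c,C$ are positive absolute constants that may change between occurrences.

Yu & Jin (2019) proved that parallel SGD with exponentially growing batches has error $O(1/(NT))$, a linear speedup, after $O(\log T)$ communication rounds. They need neither the Hessian condition nor fourth moments. Each of their rounds does two things: it gathers gradients, and it sends a full vector back so that all workers continue from one point.

The second step can be unnecessary. Averaging independent runs once gives asymptotically linear speedup for sufficiently smooth strongly convex objectives (Zhang et al., 2013; Dieuleveut & Patel, 2019). Spiridonoff et al. (2021) extend this to P-L objectives with sub-Gaussian noise that are twice continuously differentiable near a *unique* minimizer. Yu and Jin, however, point out that the P-L condition allows many minimizers. Workers that receive no feedback may then approach different ones.

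The lower bounds we know of do not measure the cost of preventing this. Woodworth et al. (2021) count rounds for convex problems, and Yue et al. (2023) count exact gradient calls under the P-L condition. Sharifnassab et al. (2021) limit the size of uploads in one-shot non-convex learning. Tyurin (2025) bounds server-to-worker communication for general non-convex problems and methods based on random sparsification. We ask: *How many bits must the workers receive to obtain linear speedup under the P-L condition?* And: *If they may also send each other whole models, which feature of the message pattern determines the speedup?*

**Our Contributions:** All results are under Assumption 1.

- With shared randomness and $T\ge\kappa^9\log T$, one broadcast of $\kappa^9(1+m/T)\log^2T$ bits gives error $O(\kappa/(NT))$ plus a term of order $T^{-2}\mathrm{poly}(\kappa,\log T)$ (Theorem 1). The length does not depend on $N$ and can be far below one bit per coordinate.
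- For $\kappa^CN\le T\le e^{c\kappa/\log\kappa}$ and $m\ge2\kappa^{10}NT^2$, this length is optimal up to $\mathrm{poly}(\kappa)$. Below the threshold, every protocol has only constant speedup (Corollary 1).
- In the same range of $T$, with $T\ge\kappa^CN^2$ and $m\ge\kappa^{10}(NT)^2$, we determine the minimax error, up to absolute constants, for every fixed message pattern that starts after a short warm-up (Corollary 2). It is governed by the largest set of calls with a *common ancestor*, although the server sees all $NT$ calls.

Several ideas come from earlier work. Message patterns are the oracle graphs of Woodworth et al. (2018). Our broadcast uses correlated sampling with hashing (Braverman & Rao, 2011) in its Poisson form (Li & Anantharam, 2021). Davies et al. (2021) use a receiver's own gradient as side information for quantization. Bounding agreement by hypercontractivity, and removing communication by guessing the transcript, are techniques from common randomness generation (Bogdanov & Mossel, 2011; Canonne et al., 2015). Ahn et al. (2022) study the distance between independent runs in convex optimization, and Frankle et al. (2020) observe that neural network runs can be interpolated after a short common initial phase. The main new ingredient is a family of P-L functions on which samples can be pooled only by solving a high-dimensional agreement problem.

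## 2 Linear Speedup with One Short Broadcast

A **$b$-bit protocol** runs for $T$ steps, and each worker makes one SFO call per step. The server sees every query and response immediately. Before each step it may broadcast a string, and these strings have total length at most $b$. A query is any measurable function of the worker's own past responses, the broadcasts so far, and randomness shared by all parties. At the end the server outputs any point $\hat x$. Computation is measured in SFO calls only.

We first show that no further feedback is needed once the workers share a moderately accurate point.

> **Algorithm 1** Local-Average$(y_1,\dots,y_{N'},K)$
>
> 1. Set $S=\lceil4\kappa\log K\rceil$ and $B=\lfloor K/(3S)\rfloor$.
> 2. Run $i$ starts at $x_{i,0}=y_i$ and takes $3S$ steps of SGD with step size $1$ and batch size $B$.
> 3. **Return** the average $\hat x$ of $x_{i,t}$ over $1\le i\le N'$ and $2S\le t<3S$.

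**Lemma 1.** *Consider problem (1) under Assumption 1, and let $K\ge\kappa^2$. Let $y,y_1,\dots,y_{N'}$ be random points of norm at most $\kappa^2/2$, determined before the runs start. Suppose that $\Delta(y)\le\Delta_0\le\kappa$ and $\Pr(y_i\ne y)\le K^{-2}$ for each $i$. Then Algorithm 1 satisfies*
$$\mathbb E\Delta(\hat x)\le\frac{C\kappa}{N'K}+\frac{\Lambda^4(\kappa\log K)^C}{K^2},\qquad \Lambda=\exp\Big(\sum_{t\ge0}\min\{1,5\kappa\sqrt{\Delta_0}\,e^{-t/(2\kappa)}\}\Big).$$
*In particular, $\Lambda\le e$ when $\Delta_0=\kappa^{-5}$.*

*Proof.* See Supplement 5.2. ∎

Call $y$ **stable** if $\|y\|\le\kappa^2/2$ and $\Delta(y)\le\kappa^{-5}$. Put
$$S_0=\lceil7\kappa\log\kappa\rceil,\qquad\delta=1/(6S_0T^2).$$
By Fact 1 in Supplement 5.1, $S_0$ unit gradient steps from $0$, each with gradient error at most $\kappa^{-3}$, end at a stable point. Algorithm 2 lets every worker reproduce the same such steps from its own samples.

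Let $B_0=\lfloor T/(4S_0)\rfloor$. By Fact 2, $B_0$ calls give a robust gradient estimate with error at most $\epsilon=C\sqrt{S_0\log T/T}$, except with probability $\delta$. Set
$$\varsigma=\frac{c\kappa^{-3}}{\sqrt{\log T}},\qquad\lambda_0=\frac{2m\epsilon^2}{\varsigma^2},\qquad R=\frac{e^{2\lambda_0}}{\delta^2}.$$
For each of the $S_0$ steps, the shared randomness contains an independent unit-intensity Poisson process on $\mathbb R^m\times(0,\infty)$. Its points $(Z,s)$ carry independent uniform labels of $\lceil\log_2(R/\delta)\rceil$ bits. The **score** of a point for an estimate $g$ is $s/\phi_g(Z)$, where $\phi_g$ is the density of $\mathcal N(g,\varsigma^2I/m)$.

> **Algorithm 2** Replay-and-Average
>
> 1. Worker 1 starts at $x=0$ and repeats the following $S_0$ times. It estimates $\nabla f(x)$, selects the point $(Z,s)$ of lowest score, and sets $x\leftarrow x-Z$.
> 2. The server broadcasts the $S_0$ selected labels.
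> 3. Every other worker starts at $x=0$ and repeats the following $S_0$ times. It estimates $\nabla f(x)$ and lists the points of score at most $R$. If exactly one listed point $(Z,s)$ has the broadcast label, it sets $x\leftarrow x-Z$.
> 4. Worker $i$ projects its point onto the ball of radius $\kappa^2/2$ to obtain $y_i$.
> 5. **Return** Local-Average$(y_1,\dots,y_N,\lfloor T/2\rfloor)$.

**Theorem 1.** *Consider problem (1) under Assumption 1 with $T\ge\kappa^9\log T$. Algorithm 2 makes one broadcast of at most $\kappa^9(1+m/T)\log^2T$ bits and satisfies*
$$\mathbb E\Delta(\hat x)\le\frac{C\kappa}{NT}+\frac{(\kappa\log T)^C}{T^2}.$$

*Proof.* Lines 1, 3 and 5 take at most $T/4$, $T/4$ and $T/2$ steps. The broadcast has length at most
$$CS_0(\lambda_0+\log T)\le C\kappa^6S_0^2(1+m/T)\log^2T,$$
which is within the stated bound.

Fix a worker $i\neq1$ and a step up to which it has reproduced worker 1. Except with probability $2\delta$, both estimates $g_1,g_i$ have error at most $\epsilon\le\kappa^{-3}/2$. Condition on such estimates. They are independent of the current Poisson process.

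The map $(Z,s)\mapsto(Z,s/\phi_g(Z))$ produces a Poisson process of intensity $\phi_g(Z)\,dZ\,ds$. Hence the selected $Z$ has density $\phi_{g_1}$, and its score is exponential with mean $1$. Also, $\log(\phi_{g_1}(Z)/\phi_{g_i}(Z))$ has law $\mathcal N(\lambda,2\lambda)$, where $\lambda=m\|g_1-g_i\|^2/(2\varsigma^2)\le\lambda_0$. Each of the following therefore fails with probability at most $\delta$:

- $\|Z-g_1\|\le\varsigma(1+\sqrt{2\log(1/\delta)})\le\kappa^{-3}/2$.
- The selected score is at most $1/\delta$.
- $\phi_{g_1}(Z)/\phi_{g_i}(Z)\le e^{2\lambda_0}/\delta$.
- No other point on worker $i$'s list has the selected label. Here we use that the list has expected size $R$.

The second and third events put the selected point on worker $i$'s list, so the fourth makes it take the same step. The first makes that step accurate to $\kappa^{-3}$.

Let $y=y_1$ if $y_1$ is stable. Otherwise let $y$ be the minimizer $\pi(0)$ of Fact 1, which is stable. Then $\Pr(y_i\neq y)\le6S_0\delta=T^{-2}$ for every $i$, and Lemma 1 applies. ∎

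**Remark 1.** With $y=y_i=0$ and $\Delta_0=\kappa$, Lemma 1 has $\Lambda\le e^{C\kappa\log\kappa}$. So no broadcast is needed once $T/\log^CT\ge Ne^{C\kappa\log\kappa}$. The lower bound below must therefore restrict $T$.

## 3 General Communication Patterns

Write $(i,t)$ for the call of worker $i$ at step $t$. A **pattern** is a fixed set of links $(i,t)\to(i',t')$ with $t<t'$ that includes every link $(i,t)\to(i,t+1)$. Links carry messages of unlimited size. In a $b$-bit protocol on a pattern, a query may thus depend on the responses of all earlier calls that have a directed path to it. Counting each call as its own ancestor and descendant, let
$$W=\text{largest number of descendants of a call},\qquad A=\text{largest number of ancestors of a call}.$$
Section 2 is the case with no links between different workers, where $W=A=T$.

**Theorem 2.** *Consider problem (1) under Assumption 1 with $T\ge\kappa^9N\log T$. Suppose that no link between different workers starts before step $T_0=\lceil\kappa^8\log T\rceil$. Then some protocol on the pattern, with $b=0$, satisfies*
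$$\mathbb E\Delta(\hat x)\le\frac{C\kappa}{W}+\frac{N^2(\kappa\log T)^C}{W^2}.$$

*Proof.* Some first call $(i,1)$ has $W$ descendants. Worker $i$ takes $S_0$ gradient steps, each with a robust estimate from $C\kappa^6\log T$ calls, and projects the result onto the ball of radius $\kappa^2/2$. This uses at most $T_0$ calls. The result is stable except with probability $T^{-2}$.

The point is available to the $W-T_0\ge W/2$ proper descendants of $(i,T_0)$. On each worker these form a final segment of calls. Cut the segments into pieces of length $K=\lfloor W/(4N)\rfloor\ge\kappa^2$. At most $W/4$ calls are left over, so the number $N'$ of pieces satisfies $N'K\ge W/4$. Use each piece as one run of Algorithm 1. Lemma 1 applies with $y$ defined as in the proof of Theorem 1. ∎

The lower bound needs two lemmas. The first says that calls are unlikely to agree on an approximation of a hidden vector unless most of them share a source. Fix $\rho=1/20$.

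**Lemma 2.** *Let $v$ and the vectors $\xi_a$ be independent with law $\mathcal N(0,I_d/d)$, and put $Z_a=v+s\xi_a$ with $0<s\le1$. Let $(\mathcal A_i)_{i\in I}$ be nonempty index sets of size at most $A$ such that each $a$ lies in at most $|I|/2$ of them. Let $u_i\in\mathbb R^d$ be a measurable function of $(Z_a)_{a\in\mathcal A_i}$, and let $\bar Z_i$ be the average of those $Z_a$. Put $\lambda=s^2/A$ and $r=\rho\lambda/12$. Then the event*
$$\mathcal E=\{\text{all }u_i\text{ lie in one ball of radius }r,\text{ and }\|u_i-\bar Z_i\|\le3\rho\text{ for all }i\}$$
*has probability at most $e^{-\lambda d/6}$.*

*Proof.* For $p\in\mathbb R^d$ let $\mathcal E_i(p)=\{\|u_i-p\|\le\rho,\ \|u_i-\bar Z_i\|\le3\rho\}$, and let $P_i(p)$ be its probability. This event forces $\|\bar Z_i-p\|\le4\rho$, so Fact 3 gives $P_i(p)\le e^{-d}$. We have
$$\begin{aligned}\Pr\Big(\bigcap_i\mathcal E_i(p)\Big)&\overset{(a)}\le\mathbb E\prod_i\Pr(\mathcal E_i(p)\mid v)^{2/|I|}\overset{(b)}\le\frac1{|I|}\sum_i\mathbb E\big[\Pr(\mathcal E_i(p)\mid v)^2\big]\\&\overset{(c)}\le\frac1{|I|}\sum_iP_i(p)^{1+\lambda/3}\le\frac{e^{-\lambda d/3}}{|I|}\sum_iP_i(p),\end{aligned}\tag{2}$$
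where (a) is Fact 4 applied conditionally on $v$, and (b) is the inequality of arithmetic and geometric means.

For (c), the differences $Z_a-\bar Z_i$, $a\in\mathcal A_i$, are independent of $(v,\bar Z_i)$. So $\Pr(\mathcal E_i(p)\mid v)=\mathbb E[F(\bar Z_i)\mid v]$ for some $F$ with values in $[0,1]$ and mean $P_i(p)$. The coordinates of $v$ and $\bar Z_i$ have squared correlation $\varrho^2\le1/(1+\lambda)$. Fact 5 bounds the second moment by $P_i(p)^{2/(1+\varrho^2)}$, and $2/(1+\varrho^2)\ge1+\lambda/3$.

Now integrate (2) over $p$. Each $\int P_i(p)\,dp$ is at most the volume of a ball of radius $\rho$. On $\mathcal E$, all the events $\mathcal E_i(p)$ hold for $p$ in a ball of radius $\rho-r$. Hence $\Pr(\mathcal E)\le(1-\lambda/12)^{-d}e^{-\lambda d/3}\le e^{-\lambda d/6}$. ∎

The second lemma supplies the hard functions. Every near-minimizer has an address $u$ close to a hidden vector $v$. A small offset must also be learned at that address, and the offsets at addresses much more than $2^{-n}$ apart are almost independent.

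Let $\chi$ denote a smooth, radially nonincreasing cutoff that equals $1$ for $\|y\|\le3$, vanishes for $\|y\|\ge8$, and has $\|\nabla\chi\|\le1/4$. We use the same radial profile in every dimension.

**Lemma 3.** *There are absolute constants $c_1\le1\le C_1$ with the following property. Let $m\ge\kappa^2$ and*
$$n=\lfloor c_1\kappa/\log\kappa\rfloor,\qquad\eta=(n\log n)^{-1/2},\qquad d=\lfloor m/\kappa^2\rfloor.$$
*There exist a splitting $x=(x',q)$ with $q\in\mathbb R^{k'}$ and $k'\ge m/2$, a measurable map $u(x')\in\mathbb R^d$, a smooth map $\Psi(x')$ into a Euclidean unit ball, and functions $h_v(x')\ge0$ indexed by $\|v\|\le2$, such that:*

1. *$\langle\Psi(x'),\Psi(x'')\rangle^2\le\exp(-4^n\|u(x')-u(x'')\|^2)$.*
2. *If $h_v(x')\le1/2$, then $\|\Psi(x')\|=1$ and $\|u(x')-v\|\le\rho+2^{-n}$.*
3. *Let $U$ have $k'$ rows and independent $\mathcal N(0,1/k')$ entries. With probability at least $0.99$, $U$ is good in the following sense. For all $\|v\|\le2$ and $0<\theta\le1$, the function*
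$$f(x)=\frac1{C_1}\Big(h_v(x')+\frac{\eta^2}2\|q-\theta\chi(q)U\Psi(x')\|^2\Big)\tag{3}$$
*satisfies parts 1 and 2 of Assumption 1 with $f^*=0$. Also $\|U\Psi\|\le1.1$ and $\|U\mathcal J\|\le C$ everywhere, where $\mathcal J(x)$ is the Jacobian of $\chi(q)\Psi(x')$.*
4. *There are vectors $t_l(x')$ and matrices $M_l(x')$, independent of $v$, such that*
$$\nabla h_v=t_0+\sum_{l=1}^{3n+5}\gamma_l(x',v)\,(t_l+M_lv).\tag{4}$$
*For $l\ge1$ we have $\|t_l\|,\|M_l\|\le C$ and $|\gamma_l|\le\kappa^C$. Moreover, $\sum_l|\gamma_l|\|M_l\|\le C\kappa^{5/2}$.*

*Proof.* See Supplement 5.3. ∎

**Theorem 3.** *Let $T\ge\kappa^2$ and $NT\le e^{c\kappa/\log\kappa}$. Fix any pattern and any $b\ge0$, and let*
$$m\ge\kappa^{10}A\,(b+NT).$$
*For every $b$-bit protocol on this pattern, there is an instance in $\mathbb R^m$ satisfying Assumption 1 on which $\Delta(\hat x)\ge c\kappa/W$ with probability at least $0.9$.*

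*Proof.* Choose the constant in the hypothesis so that $NT\le2^{n/2}$. Draw $v\sim\mathcal N(0,I_d/d)$ and $U$ independently. Use (3) with $\theta=c_2/(\eta^2\sqrt W)$, where $c_2$ is a small absolute constant. Since $W\ge\kappa^2$ and $\eta^{-2}\le\kappa$, we have $\theta\le1$.

**The oracle.** A call $a$ at $x=(x',q)$ draws independent centered Gaussian vectors $\xi_a,\xi_a',\xi_a''$. Each has covariance $I$ divided by its dimension. The response is $1/C_1$ times the sum of two parts.

The first part is (4) with two changes. Each $\gamma_l$ is rounded, randomly and without bias, to an adjacent multiple of $\kappa^{-3}$. The vector $v$ in $M_lv$ is replaced by $Z_a=v+\kappa^{-3}\xi_a$. We call the list of rounded coefficients the **code** of the call. It takes at most $(\kappa^C)^{3n+5}\le e^{C\kappa}$ values. When $\|v\|>2$ we take all $\gamma_l=0$, so that the experiment is always defined.

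For the second part, put $e=q-\theta\chi(q)U\Psi(x')$. The gradient of $\eta^2\|e\|^2/2$ is $\eta^2(0,e)-\eta^2\theta\mathcal J^{\mathsf T}U^{\mathsf T}e$. The oracle forms
$$O_a=U\Psi(x')+\sqrt W\xi_a',\qquad e_a=q-\theta\chi(q)O_a,\qquad O_a'=\mathcal J^{\mathsf T}U^{\mathsf T}e_a+\xi_a'',\tag{5}$$
and uses $\eta^2(0,e_a)-\eta^2\theta O_a'$.

Suppose that $\|v\|\le2$ and $U$ is good. Both parts are then unbiased. By Lemma 3 the noise has norm at most
$$C\kappa^{-1/2}(1+\|\xi_a\|+\|\xi''_a\|)+Cc_2\|\xi'_a\|.$$
Its fourth moment is at most $1$ for small $c_2$ and large $\kappa$. So Assumption 1 holds.

**Few calls share the address of the output.** Let $u_a,\Psi_a,\mathcal J_a$ be the values of $u,\Psi,\mathcal J$ at the query of call $a$. Condition on all randomness other than $v$ and the $\xi_a$.

Fix a candidate sequence of broadcasts and a candidate code for every call, and simulate the protocol with these in place of the true ones. In the simulation, $u_i$ depends only on the $Z_a$ for ancestors $a$ of call $i$. In any set $I$ of $2W$ calls, each $a$ is an ancestor of at most $|I|/2$ members. So Lemma 2 applies with $s=\kappa^{-3}$ and $r=1/(240\kappa^6A)$.

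There are at most $2^{2b+T}$ broadcast sequences, counting their timing. There are at most $e^{C\kappa NT}$ choices of codes and $2^{NT}$ sets $I$. The real execution coincides with one of the simulations. Hence the probability that $\mathcal E$ occurs for some $I$ in the real execution is at most
$$\exp\Big(C\kappa(b+NT)-\frac d{6\kappa^6A}\Big)\le0.01,$$
because $d\ge\frac12\kappa^8A(b+NT)$. Also, $v$ and all the $\xi_a$ have norm at most $2$, except with probability $(NT+1)e^{-cd}\le0.01$.

Exclude these two events, and suppose that $h_v(\hat x')\le1/2$. Write $\hat u=u(\hat x')$ and $\hat\Psi=\Psi(\hat x')$. By part 2 of Lemma 3, a call with $\|u_i-\hat u\|\le r$ satisfies
$$\|u_i-\bar Z_i\|\le r+\rho+2^{-n}+2\kappa^{-3}\le3\rho.$$
There are thus fewer than $2W$ such calls. Parts 1 and 2 of Lemma 3, with $A\le NT\le2^{n/2}$, give
$$\|\hat\Psi\|=1,\qquad\sum_a\langle\Psi_a,\hat\Psi\rangle^2\le2W+NTe^{-4^nr^2}\le3W.\tag{6}$$

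**The offset at that address remains uncertain.** Now condition instead on all randomness other than $U$ and the $\xi'_a,\xi''_a$. Reveal $O_a$ and then $O'_a$, call by call in time order. These observations determine the whole execution, including whether (6) holds.

By (5), each observation is a linear function of $U$, with coefficients fixed by the earlier observations, plus independent Gaussian noise. The posterior of $U$ is therefore Gaussian. Its precision is the quadratic form
$$\mathcal Q(X)=k'\|X\|_F^2+\frac{k'}W\sum_a\|X\Psi_a\|^2+m\sum_a\|\mathcal J_a^{\mathsf T}X^{\mathsf T}e_a\|^2.$$
Suppose that (6) holds, and let $o$ be a unit vector orthogonal to all the $e_a$. Then $\mathcal Q(o\hat\Psi^{\mathsf T})\le4k'$. By Cauchy-Schwarz, the posterior variance of $o^{\mathsf T}U\hat\Psi$ is at least $1/(4k')$.

Such vectors $o$ span a subspace of dimension at least $k'-NT\ge k'/2$. Projecting onto it and using Fact 3 shows that $\|\hat q/\theta-U\hat\Psi\|\le1/20$ has posterior probability at most $e^{-k'/2}\le0.01$.

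Exclude this event too, and the event that $U$ is not good. If $\|\hat q\|\le3$, the residual $e$ at the output has norm at least $\theta/20$. If $\|\hat q\|>3$, it has norm at least $1$. So with probability at least $0.9$, the instance satisfies Assumption 1 and
$$f(\hat x)\ge C_1^{-1}\min\{1/2,\ \eta^2\theta^2/800\}\ge c\kappa/W.$$
Averaging over $(v,U)$ gives a fixed instance with the stated property. ∎

The next two statements follow by substitution in Theorems 1–3, using $\log T\le\kappa/2$.

**Corollary 1.** *Consider problem (1) under Assumption 1 with no links between different workers. Let $\kappa^CN\le T\le e^{c\kappa/\log\kappa}$ and $m\ge2\kappa^{10}NT^2$.*

1. *If $bT\le m/(2\kappa^{10})$, the minimax expected error of $b$-bit protocols is $\Theta(\kappa/T)$, which one worker attains alone.*
2. *If $bT\ge\kappa^{11}m$, it is $O(\kappa/(NT))$.*

**Corollary 2.** *Consider problem (1) under Assumption 1. Let $\kappa^CN^2\le T\le e^{c\kappa/\log\kappa}$, $m\ge\kappa^{10}(NT)^2$ and $b=0$. For every pattern in which no link between different workers starts before step $\lceil\kappa^8\log T\rceil$, the minimax expected error is $\Theta(\kappa/W)$.*

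**Remark 2.** In the range of Corollary 2, the best speedup is $\Theta(W/T)$. Suppose that all messages are sent between steps $T_0$ and $T/2$.

- With $R$ rounds of exchanges between neighbors in a graph, the speedup has the order of the largest ball of radius $R$, even though a global aggregation follows.
- If messages only travel toward the root of a tree of depth $h$, the speedup is $O(h+1)$, however many leaves there are.
- Place the workers in a $\sqrt N\times\sqrt N$ array, and let each send once, simultaneously, to its row and column. Every two workers then hear a common sender, yet the speedup is only $\Theta(\sqrt N)$. This is why Lemma 2 must treat many calls at once.

## 4 Conclusion

Under Assumption 1, the $O(\log T)$ model broadcasts of parallel SGD with growing batches can be replaced by one short message. In the range of Corollary 1, the product of broadcast bits and local computation must reach the dimension, up to $\mathrm{poly}(\kappa)$, before more than constant speedup is possible. Linear speedup is then available.

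Three limitations remain. The powers of $\kappa$ in the two thresholds do not match. The lists in Algorithm 2 can be exponentially long in the label length, so it is efficient only in SFO calls and bits. Finally, the Hessian of our hard function jumps across one hyperplane outside the ball in Assumption 1, and we do not prove the lower bound for globally Lipschitz Hessians.

## 5 Supplement

### 5.1 Basic Facts

**Fact 1.** *Under Assumption 1, let $x_{t+1}=x_t-\nabla f(x_t)-\xi_t$ for $0\le t<R$. Put $\Xi^2=\sum_t\|\xi_t\|^2$ and $\ell=5\kappa\sqrt{\Delta(x_0)}$. Then*
$$\Delta(x_{t+1})\le(1-1/\kappa)\Delta(x_t)+\tfrac12\|\xi_t\|^2,\qquad\|x_t-x_0\|\le\ell+2R\,\Xi.$$
*Exact gradient descent converges to a minimizer $\pi(x_0)$, with $\|x_t-\pi(x_0)\|\le\ell e^{-t/(2\kappa)}$.*

*Proof.* Smoothness gives $f(x_{t+1})\le f(x_t)-\frac12\|\nabla f(x_t)\|^2+\frac12\|\xi_t\|^2$. The P-L condition then gives the recursion. Hence
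$$\|\nabla f(x_t)\|\le\sqrt{2\Delta(x_t)}\le e^{-t/(2\kappa)}\sqrt{2\Delta(x_0)}+\Xi.$$
Sum the step lengths, using $\sum_{t\ge0}e^{-t/(2\kappa)}\le3\kappa$. ∎

**Fact 2** (Minsker, 2015). *Let $\delta\le1/2$. From $B\ge C\log(1/\delta)$ i.i.d. vectors with $\mathbb E\|g-\mathbb Eg\|^2\le1$, a geometric median of group means estimates $\mathbb Eg$ to within $C\sqrt{\log(1/\delta)/B}$ with probability at least $1-\delta$.*

**Fact 3.** *A Gaussian vector in $\mathbb R^k$ with covariance at least $(\gamma/k)I$ lies in a given ball of radius $t$ with probability at most $(et^2/\gamma)^{k/2}$.*

*Proof.* The density is at most $(k/(2\pi\gamma))^{k/2}$, and the ball has volume at most $(2\pi et^2/k)^{k/2}$. ∎

**Fact 4** (Finner, 1992). *Suppose that events $\mathcal E_i$ are determined by independent random variables, and each variable is used by at most $k\ge1$ of the events. Then $\Pr(\bigcap_i\mathcal E_i)\le\prod_i\Pr(\mathcal E_i)^{1/k}$.*

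**Fact 5** (Nelson, 1973). *If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\|\mathbb E[F(X')\mid X]\|_{L^2}\le\|F(X')\|_{L^{1+\varrho^2}}$.*

**Fact 6** (the matrix deviation and Dudley inequalities; Vershynin, 2018, Theorems 9.1.1 and 8.1.3). *Let $\Pi$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. If a bounded set $\mathcal S\ni0$ has covering numbers $\mathcal N_t$ at radius $t$, then*
$$\mathbb E\sup_{s\in\mathcal S}\big|\|\Pi s\|-\|s\|\big|\le\frac C{\sqrt k}\int_0^\infty\sqrt{\log\mathcal N_t}\,dt.$$

### 5.2 Proof of Lemma 1

Let $z_t$ be exact gradient descent from $y$. Put $x^*=\pi(y)$ and $\ell=5\kappa\sqrt{\Delta_0}$. By Fact 1, $x^*$ and all $z_t$ have norm at most $\kappa^2-2$.

**Each run stays near $x^*$.** Fix a run, and let $\xi_t$ be its mini-batch errors. Since $\mathbb E\|\xi_t\|^4\le3/B^2$, the quantity $\Xi^2=\sum_{t<3S}\|\xi_t\|^2$ satisfies $\mathbb E\Xi^4\le CS^4/K^2$.

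Suppose that $y_i=y$, and put $d_t=\|x_{i,t}-z_t\|$. The Hessian at $x^*$ is positive semidefinite. So while $d_t\le1/S$, the Hessian on the segment from $z_t$ to $x_{i,t}$ has eigenvalues between $-\min\{1,\ell e^{-t/(2\kappa)}\}-1/S$ and $1$. Thus
$$d_{t+1}\le\big(1+\min\{1,\ell e^{-t/(2\kappa)}\}+1/S\big)d_t+\|\xi_t\|.$$
If $3e^3\Lambda S\,\Xi\le1/S$, induction gives $d_t\le3e^3\Lambda S\,\Xi$ for all $t\le3S$. Otherwise Fact 1 gives $d_t\le2\ell+6S\,\Xi$. In both cases, $d_t\le C\kappa^2\Lambda S^2\Xi$. Also $\|z_t-x^*\|\le\ell/K^2$ for $t\ge S$.

If $y_i\ne y$, then $\Delta(y_i)\le\frac12\|y_i-x^*\|^2\le2\kappa^4$, and Fact 1 gives $\|x_{i,t}-x^*\|\le10\kappa^3+6S\,\Xi$. This case has probability at most $K^{-2}$. Therefore
$$\mu_4:=\max_i\max_{S\le t\le3S}\mathbb E\|x_{i,t}-x^*\|^4\le\Lambda^4(\kappa\log K)^C/K^2.$$

**Averaging.** Let $H=\nabla^2f(x^*)$. Applying the P-L inequality along its eigenvectors shows that its spectrum lies in $\{0\}\cup[1/\kappa,1]$. For every $x$,
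$$\|\nabla f(x)-H(x-x^*)\|\le\|x-x^*\|^2.\tag{7}$$
This follows from Taylor's theorem when $\|x-x^*\|\le2$, and from smoothness otherwise.

Let $\bar e_t$ be the average of $x_{i,t}-x^*$ over the runs. For $t\ge S$,
$$\bar e_{t+1}=(I-H)\bar e_t-\bar\xi_t-\beta_t.$$
Here the $\bar\xi_t$ are martingale differences with $\mathbb E\|\bar\xi_t\|^2\le1/(N'B)$, and (7) gives $\mathbb E\|\beta_t\|^2\le\mu_4$. Unrolling the recursion,
$$H(\hat x-x^*)=\frac1S\sum_{t=2S}^{3S-1}H(I-H)^{t-S}\bar e_S-\frac1S\sum_{s=S}^{3S-2}H_s(\bar\xi_s+\beta_s),$$
where $H_s=\sum_{t=\max\{2S,s+1\}}^{3S-1}H(I-H)^{t-1-s}$ satisfies $0\preceq H_s\preceq I$.

The first term has norm at most $e^{-S/\kappa}\|\bar e_S\|\le K^{-4}\|\bar e_S\|$. Since $H$ is determined before the runs, the noise term has second moment at most $2/(N'BS)\le12/(N'K)$. The remaining term has second moment at most $4\mu_4$. Applying (7) at $\hat x$ gives
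$$\mathbb E\|\nabla f(\hat x)\|^2\le C\big(1/(N'K)+\mu_4+K^{-16}\big).$$
The P-L condition completes the proof. ∎

### 5.3 Proof of Lemma 3

The function $h_v$ is a chain of blocks that become active in turn, in the spirit of Carmon et al. (2020). Block $j$ stores $2^ju$ through a bounded feature map. The feature map combines Fourier features (Rahimi & Recht, 2007) with a random projection of a manifold (Baraniuk & Wakin, 2009). Step 4 is a form of the shadowing argument for expanding maps. Derivatives are measured in operator norm, and $s_+=\max\{s,0\}$.

**Step 1: a feature map and its decoder.** Let $\mathcal B\subset\mathbb R^d$ be the ball of radius $2^{n+6}$, and put $N_0=4^{n+7}$. Let $\omega\in\mathbb R^d$ have independent coordinates, each a sum of $N_0$ random signs divided by $\sqrt{N_0}$. Regard $\Gamma(w)=e^{\mathrm i\langle\omega,w\rangle}$ as a vector in the finite-dimensional space of functions of $\omega$, with inner product $\mathrm{Re}\,\mathbb E[F\overline{F'}]$.

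Then $\|\Gamma\|=1$ and $D\Gamma$ is an isometry. The Khintchine and Hölder inequalities give $\|D^l\Gamma\|\le C$ for $l\le5$. On $\mathcal B$,
$$0\le\langle\Gamma(w),\Gamma(w')\rangle=\prod_i\cos^{N_0}\!\Big(\frac{w_i-w_i'}{\sqrt{N_0}}\Big)\le e^{-\|w-w'\|^2/2}.\tag{8}$$

Let $\mathcal S$ consist of the vectors $\Gamma(w)$, $\Gamma(w)-\Gamma(w')$ and $D^l\Gamma(w)[o_1,\dots,o_l]$, for $w,w'\in\mathcal B$, $l\le4$ and $\|o_i\|\le1$. It has radius at most $C$, and its covering numbers at radius $t\le1$ are at most $(C2^n/t)^{5d}$. Fix a small absolute $\varepsilon_0\le0.1$. By Fact 6 and Markov's inequality, a Gaussian matrix with at least $k=\lceil Cdn\rceil$ rows changes every norm in $\mathcal S$ by at most $\varepsilon_0$, with probability at least $0.99$. This is the event on which we call $U$ good.

Fix one such matrix $\Pi$ with $k$ rows, and put $G=\Pi\Gamma$. On $\mathcal B$,
$$\|G\|\le1.1,\qquad\|DG\,o\|\ge0.9\|o\|,\qquad\|D^lG\|\le C\ \ (l\le4),$$
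$$\|G(w)-G(w')\|\ge c\min\{1,\|w-w'\|\}.$$
The last bound follows from Taylor's theorem up to an absolute distance. Beyond that distance it follows from (8), if $\varepsilon_0$ is small.

Let $\rho_0$ be a small absolute constant, and suppose that $\|y-G(w')\|<\rho_0$ with $\|w'\|\le2^{n+5}$. Every minimizer of $\frac12\|y-G(w)\|^2$ over $\mathcal B$ lies within $C\|y-G(w')\|$ of $w'$. In that neighborhood the Hessian $DG^{\mathsf T}DG-\langle y-G,D^2G\rangle$ is at least $I/2$. So the minimizer $w(y)$ is unique, and
$$\|w(y)-w'\|\le C\|y-G(w')\|.\tag{9}$$
Implicit differentiation of $DG(w)^{\mathsf T}(y-G(w))=0$ shows that $w(y)$ is smooth, with its first three derivatives bounded by $C$.

Choose a gate $\iota(y)\in[0,1]$ that is a product of smooth cutoffs in $\|y-G(w(y))\|$ and $\|w(y)\|$. It equals $1$ when these are at most $\rho_0/4$ and $2^{n+3}$. It vanishes when the first exceeds $\rho_0/2$ or the second exceeds $2^{n+4}$. Extended by zero, it has three derivatives bounded by $C$. Every expression multiplied by $\iota$ is also extended by zero.

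**Step 2: the function.** Write $x'=(p,\tau)$, where $p=(p_0,\dots,p_n)$, $p_0\in\mathbb R^d$, $p_j\in\mathbb R^k$ for $j\ge1$, and $\tau\in\mathbb R$. The number of remaining coordinates is $k'=m-d-nk-1\ge m/2\ge k$.

Put $\tau_0=2\kappa^2$, $Y=\eta\tau$ and $Y_0=\eta\tau_0$, and note that $Y_0^2\ge12n$. Choose nondecreasing functions as follows, the first three smooth and the last $C^3$:

- $\vartheta(Y)\le Y$ equals $Y$ for $Y\le2Y_0$, is constant for $Y\ge3Y_0$, and has $|\vartheta^{(l)}|\le CY_0^{1-l}$ for $1\le l\le3$.
- $a(s)=1$ for $s\le-2$, and $a(s)=\sqrt{s+2}$ for $s\ge0$.
- $\alpha(s)=0$ for $s\le0$, and $\alpha(s)=1$ for $s\ge1$.
- $\varphi(s)=s_+^4$ for $s\le10$, and $\varphi$ is constant for $s\ge11$.

The depth is $z=\vartheta(Y)_+^2-n$. Set $a_j=a(z-j)$ and $y_j=p_j/a_j$. For block $0$, define
$$w_0=y_0,\qquad\iota_0=\beta_0=1,\qquad\Phi_0=\chi(y_0)G(2y_0),\qquad r_0=(1-\chi(y_0))y_0.$$
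For $j\ge1$, define
$$w_j=w(y_j),\qquad\iota_j=\iota(y_j),\qquad\beta_j=\alpha(z-j-1),$$
$$\Phi_j=\iota_jG(2w_j),\qquad r_j=y_j-\alpha(z-j)\chi(y_j)\Phi_{j-1}.$$
The residual $r_j$ asks block $j$ to store twice the vector stored in block $j-1$. The following penalties keep the address near $v$:
$$s_j=\|w_j-2^jv\|-2^j\rho,\qquad V_j=\iota_j\varphi(s_j).$$
With a small absolute constant $\varepsilon$, fixed in Step 4, let
$$\psi_j=\varepsilon^{-2}\|r_j\|^2+\varepsilon^{-4}\beta_jV_j,\qquad P=\sum_{j=0}^na_j^2\psi_j,\qquad Q=12n+Y^2+P,$$
$$g=\sqrt Q-2Y,\qquad h_v=\tfrac12g^2+\tfrac12(\tau-\tau_0)_+^2.$$
Finally, set $\Psi=\iota_n\Gamma(w_n)$. Set $u=2^{-n}w_n$ if $\iota_n>0$, and $u=0$ otherwise. Part 1 of the lemma follows from (8).

**Step 3: derivative bounds.** The function $P$ does not depend on $z$ for $z\le-2$, so the positive part in the definition of $z$ causes no loss of smoothness. Put $\lambda_j=\eta\vartheta/a_j$ if $z\ge j-2$, and $\lambda_j=0$ otherwise. Then
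$$\sum_j\lambda_j^2\le C.\tag{10}$$
Indeed, for $-2\le z\le2n$ we have $\vartheta^2\le3n$ and $\sum_{j\le z+2}a_j^{-2}\le C\log n$. For $z\ge2n$ we have $a_j^2\ge\vartheta^2/3$ for every $j$.

The function $\psi_j-\varepsilon^{-2}\|y_j\|^2$ and its first three derivatives in $(y_{j-1},y_j,z)$ are bounded. It is locally independent of any $y_i$ with $\|y_i\|\ge14$. It depends explicitly on $z$ only where $a_j\le2$. Neighboring scales $a_{j-1}$ and $a_j$ are comparable.

Consequently, in differentiating $a_j^2\psi_j-\varepsilon^{-2}\|p_j\|^2$, each $p$-derivative contributes a factor $Ca_j^{-1}$ and each $z$-derivative a factor $Ca_j^{-2}$. The $z$-derivatives vanish unless $z\ge j-2$. In that case $a_j\le\vartheta$, so $|d^lz/d\tau^l|\le C\eta^l\vartheta^{2-l}\le C\lambda_j^la_j^{2-l}$ for $1\le l\le3$. The chain rule gives
$$\big\|D_p^i\partial_\tau^l\big(a_j^2\psi_j-\varepsilon^{-2}\|p_j\|^2\big)\big\|\le Ca_j^{2-i-l}\lambda_j^l\qquad(i+l\le3).\tag{11}$$

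Each block occurs in at most two terms of $P$. So (10) and (11) give $\|D^2Q\|,\|D^3Q\|\le C$. As $Q\ge0$, it follows that $\|\nabla Q\|\le C\sqrt Q$. Hence
$$\|\nabla g\|\le C,\qquad\|D^2g\|,\|D^3g\|\le C/\sqrt Q.$$
Since $|g|\le3\sqrt Q$, the second and third derivatives of $g^2/2$ are bounded by $C$. Thus $\nabla h_v$ is $C$-Lipschitz everywhere, and $\nabla^2h_v$ is $C$-Lipschitz on $\{\tau<\tau_0\}$.

**Step 4: small violations produce a gradient.** Let $z\ge0$. Let $J$ be the largest $j\le n$ such that $j=0$ or $z\ge j+1$. Put
$$E=\sum_{j\le J}\psi_j,\qquad P_1=\sum_{j\le J}a_j^2\psi_j.$$
We claim that for small $\varepsilon$, the inequality $E\le100$ implies
$$\iota_J=1,\qquad s_J\le1,\qquad\varepsilon^{-4}V_J\le CE,\qquad\|\nabla_pP_1\|\ge ca_JE.\tag{12}$$
In this step, constants do not depend on $\varepsilon$.

We have $\|r_j\|\le10\varepsilon$ for $j\le J$, and $s_0\le4\varepsilon$. So $\|y_0\|\le2.1$ and $r_0=0$. By induction and (9), for $1\le j\le J$,
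$$r_j=y_j-G(2w_{j-1}),\qquad\|w_j-2w_{j-1}\|\le C\|r_j\|,\qquad\|w_j\|\le3\cdot2^j,$$
and all cutoffs equal $1$ within distance $C\varepsilon$ of $y_j$.

Let $J'=\max\{J-1,0\}$ and $s=(s_{J'})_+$. Since $\beta_{J'}=1$, we have $s^4\le\varepsilon^4E$ and $a_J^2s^4\le\varepsilon^4P_1$. Also $(s_J)_+\le2s+C\|r_J\|$. This proves the first three assertions of (12).

Choose $u^*$ so that $2^Ju^*$ is the projection of $w_J$ onto the ball with center $2^Jv$ and radius $2^J\rho$. Put $y_0^*=u^*$ and $y_j^*=G(2^ju^*)$ for $j\ge1$. All residuals and penalties with $j\le J$ vanish at $y^*$. Working backward from $J$,
$$d_j:=\|y_j-y_j^*\|\le C\Big(2^{j-J}s+\sum_{i=j}^J2^{j-i}\|r_i\|\Big)\le C\varepsilon.$$
For $j\le i\le J$ we have $a_j^2\le(1+i-j)a_i^2$. Jensen's inequality therefore gives
$$\sum_{j\le J}a_j^2d_j^l\le C\Big(a_J^2s^l+\sum_{j\le J}a_j^2\|r_j\|^l\Big)\qquad(l=2,4).\tag{13}$$

Let $\partial$ denote the derivative in the direction $y-y^*$ at fixed $z$. Taylor's theorem gives $\partial r_j=r_j+O(d_{j-1}^2)$ for $j\ge1$. When $s_j>0$, Taylor's theorem and convexity of the norm give $\partial s_j\ge s_j-Cd_j^2$. By Young's inequality,
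$$\partial\|r_j\|^2\ge\|r_j\|^2-Cd_{j-1}^4,\qquad\partial V_j\ge V_j-Cd_j^8.$$
Summing,
$$\partial P_1\overset{(a)}\ge P_1-C\varepsilon^{-2}\sum_{j\le J}a_j^2d_j^4\overset{(b)}\ge(1-C\varepsilon^2)P_1,$$
where (a) uses $d_j\le C\varepsilon$ and $a_j\le a_{j-1}$, and (b) uses (13), $a_J^2s^4\le\varepsilon^4P_1$ and $\|r_j\|\le10\varepsilon$. Fix $\varepsilon$ so that $\partial P_1\ge P_1/2$.

In the coordinates $p$, this direction has squared norm $\sum_ja_j^2d_j^2\le C(a_J^2+P_1)$. Since $P_1\ge a_J^2E$ and $E\le100$,
$$\|\nabla_pP_1\|^2\ge\frac{cP_1^2}{a_J^2+P_1}\ge ca_J^2E^2.$$
This proves (12).

To deduce part 2 of the lemma, suppose that $h_v\le1/2$. Then $\tau\le\tau_0+1$ and $\sqrt Q\le2Y+1$. Hence $Y$ is large and $12n+P\le4Y^2$. It follows that $z\ge2n$, $J=n$, every $a_j^2\ge Y^2/3$, and $E\le12$. Now (12) gives $\iota_n=1$ and $s_n\le1$, as required.

**Step 5: $g$ has no approximate critical points.** We claim the following for a small absolute $c_0$. If $Y\le2Y_0$ and $\|\nabla_pg\|\le c_0\eta$, then
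$$|\partial_Yg|\ge1/2,\qquad\text{and}\qquad g\,\partial_Yg\ge0\ \text{ if }Y\ge Y_0.\tag{14}$$
Put $\gamma=\|\nabla_pP\|\le2c_0\eta\sqrt Q$, and note that $\partial_Yg=(Y+Y_+\partial_zP)/\sqrt Q-2$.

*Suppose that $z<0$.* Then $P=a_0^2\psi_0+\varepsilon^{-2}\sum_{j\ge1}\|p_j\|^2$ and $|\partial_zP|\le C$.

If $\|y_0\|\ge3$, the gradients of $\|r_0\|^2$ and $V_0$ are nonnegative multiples of $y_0$ and $y_0-v$, so their inner product is nonnegative. The first has norm at least $c$ when $\|y_0\|\ge8$, and the second when $3\le\|y_0\|\le8$. Hence $\gamma\ge c$. If $\|y_0\|<3$, then $r_0=0$ and $|\partial_zP|\le C(\varphi+\varphi')(s_0)\le C\varphi'(s_0)\le C\gamma$.

In both cases $|\partial_zP|\le C\gamma$. As $Y<\sqrt n<Y_0$, we get $\partial_Yg\le-1+Cc_0\eta\sqrt n\le-1/2$, which proves (14).

*Suppose that $z\ge0$.* Put $P_2=P-P_1$. It is nonzero only if $J<n$. In that case $z<J+2$, so $a_J\le2$ and $\eta Y\le C$.

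A block $p_j$ with $j>J$ occurs only in $\varepsilon^{-2}a_j^2\|r_j\|^2$, and $\partial r_j/\partial y_j$ has singular values at least $1/2$. So $\|\nabla_{p_j}P\|\ge\varepsilon^{-2}a_j\|r_j\|$, and $P_2\le\gamma^2$. Only the term $j=J+1$ of $P_2$ depends on $z$ or $p_J$, and $a_{J+1}r_{J+1}$ has bounded derivatives in these variables. Therefore
$$|\partial_zP_2|\le C\gamma,\qquad\|\nabla_pP_1\|\le C\gamma.$$

For $j\le J$ we have $a_j^2=z-j+2$. Differentiating $P_1$ in $z$ with all $y_j$ held fixed gives
$$\partial_zP_1+\sum_{j\le J}\Big\langle\nabla_{p_j}P_1,\frac{y_j}{2a_j}\Big\rangle=E+\varepsilon^{-4}a_J^2\beta_J'V_J=:E'\ge E.$$
We have $\|y_j\|\le8+\|r_j\|\le8+\sqrt E$. By (10), the sum of inner products is at most $C\gamma\sqrt{1+E}/(\eta Y)$ in absolute value. With $\nu=\sqrt Q/Y\ge1$, it follows that
$$\Big|\partial_Yg-\frac{1+E'}\nu+2\Big|\le Cc_0\sqrt{1+E}.\tag{15}$$
Also $Q\le12n+Y^2+Y^2E+4c_0^2\eta^2Q$ and $Y^2\ge n$. Thus $\nu^2\le\frac32(13+E)$. If $Y\ge Y_0$, then $\nu^2\le\frac32(2+E)$.

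- Let $E\ge100$. Then $\nu\le2\sqrt E$, and (15) gives $\partial_Yg\ge\sqrt E/4-2\ge1/2$. If $Y\ge Y_0$, then $P\ge100Y^2/3$, so $g>0$.
- Let $E<100$. Then $\nu\le14$, and (10) and (12) give $E\le C\gamma/a_J\le Cc_0\lambda_J\le Cc_0$. Since $\beta'_J\ne0$ only when $a_J\le2$, (12) also gives $E'\le CE$. So (15) gives $\partial_Yg\le-1/2$. If $Y\ge Y_0$, then $\nu<2$, so $g<0$.

This proves (14).

**Step 6: the P-L inequality.** We first show that $\|\nabla h_v\|\ge c\eta|g|$ everywhere. This is immediate if $\|\nabla_pg\|>c_0\eta$. Otherwise, for $\tau\le2\tau_0$, it follows from (14) and
$$\partial_\tau h_v=\eta g\,\partial_Yg+(\tau-\tau_0)_+.$$

For $\tau>2\tau_0$, (11) gives
$$\big|P-\varepsilon^{-2}\|p\|^2\big|+\|\nabla_pP-2\varepsilon^{-2}p\|^2\le CnY^2.$$
So $Q\le CnY^2+\|\nabla_pP\|^2$. If $\|\nabla_pg\|\le c_0\eta$, this forces $Q\le CnY^2$, and hence $|g|\le C\tau/\sqrt{\log n}$. Then $\partial_\tau h_v\ge\tau/2-C|g|\ge|g|$ for large $n$.

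Since $(\tau-\tau_0)_+\le\|\nabla h_v\|+C|g|$, we conclude that $h_v\le C\eta^{-2}\|\nabla h_v\|^2$.

Now let $U$ be good. Then $\|U\Psi\|\le1.1$. The derivative count of Step 3 shows that $U\Psi$ has three derivatives bounded by $C$. In particular, $\|U\mathcal J\|\le C$.

Put $e=q-\theta\chi(q)U\Psi$ and $F=h_v+\eta^2\|e\|^2/2$. The function $\|e\|^2-\|q\|^2$ vanishes for $\|q\|\ge8$ and has three bounded derivatives. So $f=F/C_1$ satisfies part 1 of Assumption 1 for a large absolute $C_1$.

The Jacobian of $e$ in $q$ has singular values at least $1/2$, so $\|\nabla_qF\|\ge\eta^2\|e\|/2$. Hence
$$\|\nabla h_v\|\le\|\nabla_{x'}F\|+C\eta^2\|e\|\le C\|\nabla F\|,\qquad\text{and so}\qquad F\le C\eta^{-2}\|\nabla F\|^2.$$
Gradient descent therefore drives $F\ge0$ to zero, so $f^*=0$. The constants so far do not depend on $c_1$. Since $\eta^{-2}\le c_1\kappa$ and $F(0)\le Cn$, a small $c_1$ gives part 2 of Assumption 1. This proves part 3 of the lemma.

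**Step 7: dependence on $v$.** Write $Q=Q_0+\Omega$, where $\Omega=\varepsilon^{-4}\sum_ja_j^2\beta_jV_j$ and $Q_0$ does not depend on $v$. We have $a_j\le3Y_0\le C\kappa^{3/2}$, so $0\le\Omega\le\kappa^C$.

Let $\tilde M_j=a_j(D_{x'}w_j)^{\mathsf T}$ when $\iota_j>0$ and $\|y_j\|<14$, and let $\tilde M_j=0$ otherwise. Step 3 gives $\|\tilde M_j\|\le C$. Differentiating,
$$\nabla\Omega=\sum_j\varepsilon^{-4}\varphi(s_j)\nabla(a_j^2\beta_j\iota_j)+\sum_j\tilde\gamma_j\tilde M_j(v-2^{-j}w_j),$$
where
$$\tilde\gamma_j=-\frac{\varepsilon^{-4}a_j\beta_j\iota_j\varphi'(s_j)\,2^j}{\|w_j-2^jv\|}.$$
A nonzero $\tilde\gamma_j$ requires $0<s_j<11$. So $|\tilde\gamma_j|\le C\kappa^{3/2}$, and $\|2^{-j}w_j\|\le14$ whenever $\tilde\gamma_j\ne0$. Next,
$$\nabla h_v=\Big(\frac12-\frac Y{\sqrt Q}\Big)(\nabla Q_0+\nabla\Omega)+(4Y-2\sqrt Q)\nabla Y+(\tau-\tau_0)_+\nabla\tau.$$

Let $t_0$ be this expression with $\Omega$ deleted. Then $\nabla h_v-t_0$ is the sum of two parts. The first consists of the $n+1$ terms $(\frac12-Y/\sqrt Q)\tilde\gamma_j\tilde M_jv$. The second is a vector in the span of
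$$\nabla Q_0,\qquad\nabla Y,\qquad\nabla(a_j^2\beta_j\iota_j),\qquad\tilde M_jw_j\qquad(0\le j\le n).$$
This span does not depend on $v$ and has dimension at most $2n+4$.

The second part has norm at most $\kappa^C$. Indeed, $|Y|\le\sqrt Q$, $\sqrt Q-\sqrt{Q_0}\le\sqrt\Omega$ and $\|\nabla(a_j^2\beta_j\iota_j)\|\le Ca_j$. Step 3 also applies to $Q_0$ and gives $\|\nabla Q_0\|\le C\sqrt{Q_0}$, so
$$\Big|\frac Y{\sqrt Q}-\frac Y{\sqrt{Q_0}}\Big|\,\|\nabla Q_0\|\le C\sqrt\Omega.$$
Expand the second part in the Gram-Schmidt basis of the span. This gives (4) with at most $3n+5$ terms, and $\sum_l|\gamma_l|\|M_l\|\le Cn\kappa^{3/2}\le C\kappa^{5/2}$. Part 4 of the lemma follows. ∎
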